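# The Minimax Risk of Persistence-Landmark Classification under Class-Mean Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majhi, Mitra, Virk and Bagchi analyze the classification of persistence diagrams through the radius $R$ of a landmark embedding and the distance $\Delta$ between class means. Their upper bound contains an uncontrolled margin loss, and their lower bound stops at sample size $R/\Delta$. We determine the minimax risk of their two-class problem at every sample size. Let $D\le\sqrt2R$ be the diameter of the feature set, $\gamma=\Delta/D\le0.49$, and $m_{\min}$ the smaller class size. The minimax risk is
$$\frac{1-\gamma}{2}+\frac{\gamma}{2}\exp\!\Big(-\Theta\big(\gamma\sqrt{m_{\min}}+\gamma^2m_{\min}\big)\Big),$$
with constants independent of the embedding dimension. *(i)* The remainder is exponentially small, whereas classifiers based on an estimated mean direction can be forced to have a remainder of order $1/m_{\min}$. *(ii)* The lower bound persists under noiseless labels. The critical sample size is therefore $D^2/\Delta^2$, with or without a Mammen–Tsybakov condition. *(iii)* With $k$ classes, mean separation guarantees accuracy $k^{-1+c\Delta^2/R^2}$ from $O(R^2/\Delta^2)$ diagrams per class, and the order $\Delta^2/R^2$ in the exponent is optimal.

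**Keywords:** persistent homology; landmark embedding; minimax risk; class-mean separation; mean classifier; exponential rates.

## 1 Introduction

A persistence diagram summarizes a graph or a point cloud as a finite multiset of birth–death pairs. It is usually mapped to a vector before it is classified. The PLACE pipeline of Majhi et al. (2026a) uses a landmark embedding $\Phi$ for this purpose. Its classification theory rests on two numbers: the radius $R=\sup\|\Phi\|$ and the smallest distance $\Delta$ between class means.

Their Theorem 3.1 treats $k$ classes with $m_{\min}\gtrsim R^2\log(k/\delta)/\Delta^2$ diagrams in each. It states that, with probability $1-\delta$, a one-vs-one linear SVM satisfies
$$\mathcal R(h)\le\widehat{\mathcal R}_{\Delta/4}(h)+\frac{8(k-1)R}{\Delta\sqrt{m_{\min}}}+O\Big(\sqrt{\log(k/\delta)/m_{\min}}\Big),\tag{1.1}$$
where $\widehat{\mathcal R}_{\Delta/4}$ is an empirical margin loss. Their Theorem 3.2 bounds the two-class minimax excess risk below by $1/8$ for samples of size at most $R/(6\Delta)$.

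Two gaps remain. The margin loss in (1.1) is not bounded in terms of $\Delta$, so the inequality does not say what risk a given separation guarantees. The range of sample sizes between $R/\Delta$ and $R^2/\Delta^2$ is also left open, in their Remark 3.5.

This paper closes both gaps for two classes. Let $D$ be the diameter of the feature set and $\gamma=\Delta/D$. Thresholding the projection on the true mean difference at a random level gives risk $(1-\gamma)/2$, and in the worst case nothing does better. The question is the price of learning from a sample. We construct a classifier with
$$\mathbb E\,\mathcal R(h)\le\frac{1-\gamma}{2}+C\gamma\,e^{-c\gamma^2m_{\min}},\tag{1.2}$$
and prove a lower bound of the same form.

The mean direction itself cannot be estimated this quickly. The idea behind (1.2) is to split the error of a candidate direction into two parts. One part can be estimated with small relative error and is used to update the direction. The other is carried by points where the linear score lies strictly between $0$ and $1$. There the score can be corrected nonlinearly, and the expected gain exceeds the loss that this part causes.

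### 1.1 Our Contribution and Organization

*(i)* Theorem 3.1 proves (1.2) for a rule that does not know $\Delta$. Proposition 3.1 treats small samples. Corollary 3.1 gives one classifier that carries both (1.1) and (1.2).

*(ii)* Theorem 3.2 is a lower bound at every sample size. Corollary 3.2 combines the bounds into the minimax formula. Proposition 3.2 shows that estimating a direction is not enough.

*(iii)* Theorem 4.1 treats $k$ classes, with no $\log k$ in the sample-size hypothesis.

Section 2 sets up the geometry, and Appendix A collects the auxiliary results.

### 1.2 Related Work

**Landmark embeddings.** PLACE sums the coordinate functions of Mitra and Virk (2024). Majhi et al. (2026b) carry (1.1) and its lower bound over to an adaptive kernel. Bagchi et al. (2026) study two-sample testing for these embeddings and obtain a sample size of order $\Delta^{-2}$ for that problem.

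**Margin and variance bounds.** Larsen and Schalburg (2025) determined the tight uniform bound of type (1.1) for halfspaces. It retains the empirical margin loss. Luthra et al. (2026) bound the nearest-centroid error through within-class variances, on which we assume nothing.

**Mean classifiers.** The closest upper bounds concern the mean classifier. Sriperumbudur et al. (2009) identified the distance between mean embeddings with an optimal linear loss, which is the origin of the value $(1-\gamma)/2$. Van Rooyen et al. (2015) give a remainder of order $m^{-1/2}$. Curvature of the Euclidean ball improves this to $1/(\gamma m)$, as in Huang et al. (2017). Gerber et al. (2023) study mean-embedding separation when many test points share one label.

| Result | Leading term | Remainder |
|---|---|---|
| Majhi et al. (2026a), $k=2$ | empirical margin loss | $R/(\Delta\sqrt{m_{\min}})$ |
| Mean classifier | $(1-\gamma)/2$ | $1/\sqrt{m_{\min}}$ |
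| Mean classifier, with curvature | $(1-\gamma)/2$ | $1/(\gamma m_{\min})$ |
| **This paper, upper and lower bound** | $(1-\gamma)/2$ | $\gamma e^{-\Theta(\gamma^2m_{\min})}$ |

*Table 1: Two-class guarantees for $m_{\min}\gtrsim\gamma^{-2}$, up to constants.*

**Borrowed techniques.** Our truncation level is chosen in the spirit of Lepski (1990). The holdout sample is reused by the transcript-counting argument of Blum and Hardt (2015) and Dwork et al. (2015). Proposition 3.1 uses an operator version of the classical complex Riesz product. Random labelling in lower bounds is also classical (Devroye et al., 1996, Ch. 7). The Gaussian shift in Section 4 is the one used to prove the dual Sudakov inequality (Ledoux and Talagrand, 1991, Ch. 3).

## 2 The Landmark Embedding and Its Feature Set

Let $\mathcal D$ be the space of diagrams with at most $N_{\max}$ points in $\{0\le b<d\le L\}$, under the bottleneck distance $d_{\mathcal B}$. Each diagram is padded to $N_{\max}$ points with copies of the diagonal point $\ast$.

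Fix scales $R_1<\dots<R_N$ and positive weights $w_j$. The landmarks at scale $R_j$ are $\ast$ and the points $(iR_j,i'R_j)\in[0,L]^2$ with $i$ odd, $i'$ even and $i'\ge i+3$. The PLACE embedding $\Phi:\mathcal D\to\mathbb R^\ell$ has one coordinate for each scale $j$ and landmark $p$:
$$\Phi_{j,p}(A)=2^{-3/2}w_j\sum_{a\in A}\big(\tfrac32R_j-d_{\mathcal B}(p,a)\big)_+ .$$
It is Lipschitz, and each point activates at most four landmarks per scale (Majhi et al., 2026a, Section 2).

Fix a Borel set $\mathcal A\subseteq\mathcal D$ of admissible diagrams, and put
$$K=\overline{\Phi(\mathcal A)},\qquad R=\max_{x\in K}\|x\|,\qquad D=\operatorname{diam}K.$$
Majhi et al. state their lower bound with $\mathcal A$ a sublevel set of $\|\Phi\|$. Such a set has no isolated points unless the level is a local minimum value of $\|\Phi\|$, and there are only countably many of those.

**Lemma 2.1 (Diameter and radius).**

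(a) *Always $D\le\sqrt2R$.*

(b) *If $\mathcal A=\mathcal D$ and $L\ge3R_N$, then $D\ge R/2$.*

(c) *If $N=1$, the diagrams $A_p$ consisting of $N_{\max}$ copies of a landmark $p$ have orthogonal features of a common norm $R_0$.*

*Proof.* Part (a) holds because all coordinates are nonnegative. Distinct landmarks at scale $R_j$ are at distance at least $\frac32R_j$, which gives (c).

For the same reason, $\Phi(\emptyset)$ is supported on the $\ast$-coordinates. It is thus orthogonal to the feature of $N_{\max}$ copies of $(0,L)$, so $D\ge\|\Phi(\emptyset)\|$. Each point activates at most four landmarks per scale, so $R\le2\|\Phi(\emptyset)\|$. This proves (b). ∎

The next lemma is the only geometric fact that Theorem 3.1 needs. A point far from the axis of a linear score cannot have a score near $0$ or $1$.

**Lemma 2.2 (Slack of a linear score).** *Let $K$ be compact with diameter at most $1$, and let $v$ be a unit vector. Let $a,b\in K$ maximize and minimize $\langle v,\cdot\rangle$, and put $o=(a+b)/2$. With $P$ the orthogonal projection on $v^\perp$, define*
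$$f_v(x)=\tfrac12+\langle v,x-o\rangle,\qquad r(x)=\|P(x-o)\|.$$
*On $K$ we have $0\le f_v\le1$, $r\le1$, and $r^2\le9\min(f_v,1-f_v)$.*

*Proof.* The bound $r\le1$ is clear. Let $\omega=\langle v,a-b\rangle\le1$. Then $|f_v-\frac12|\le\omega/2$, so $s:=\min(f_v(x),1-f_v(x))$ satisfies $0\le1-\omega\le2s$. By symmetry assume $s=1-f_v(x)$. Then
$$1-\langle v,x-b\rangle=s+\tfrac12(1-\omega)\le2s.$$
Every $z$ with $\|z\|\le1$ satisfies $\|Pz\|^2\le2(1-\langle v,z\rangle)$. Hence $\|P(x-b)\|$ and $\|P(a-b)\|$ are both at most $2\sqrt s$. Since $x-o=(x-b)-\frac12(a-b)$, we get $r(x)\le3\sqrt s$. ∎

## 3 Two-Class Guarantees

Let $\mathcal P_\Delta$ be the family of pairs $(Q_+,Q_-)$ of laws on $\mathcal A$ with
$$\|\mathbb E_{Q_+}\Phi-\mathbb E_{Q_-}\Phi\|=\Delta>0.$$
For a sublevel set $\mathcal A$, this is the family $\mathcal P^{\mathrm{PD}}_{\Delta,R}$ of Majhi et al. We observe $m_y\ge1$ independent diagrams from each $Q_y$, and write $m=m_++m_-$ and $m_{\min}=\min_y m_y$. The risk gives the classes equal weight:
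$$\mathcal R(h)=\tfrac12Q_+(h\ne+)+\tfrac12Q_-(h\ne-).$$
Learning rules may be randomized, and $\mathbb E$ includes this randomness.

**Notation.** The letters $c,C$ denote positive universal constants that may change from line to line. Put $\gamma=\Delta/D$. In proofs of this section we rescale so that $D=1$, and write
$$Q=\Phi_*Q_+-\Phi_*Q_-,\qquad\theta=\int x\,dQ(x),\qquad u=\theta/\gamma.$$
Thus $Q$ is a signed measure of total mass zero and $\|u\|=1$. A *pair* is one observation from each class. An *empirical version* of an integral against $Q$ uses the difference of the two empirical measures in place of $Q$.

A *score* is a measurable function $f:K\to[0,1]$. It defines a classifier as follows: draw $U$ uniformly from $[0,1]$ once, and predict $+$ when $f(\Phi(A))>U$. Averaged over $U$, the risk is
$$\frac{1-\gamma}{2}+\frac12\operatorname{def}(f),\qquad\text{where }\operatorname{def}(f):=\gamma-\int f\,dQ.\tag{3.1}$$
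The *deficit* $\operatorname{def}(f)$ is affine in $f$ and may be negative. For the scores of Lemma 2.2,
$$\operatorname{def}(f_v)=\gamma-\langle\theta,v\rangle=\tfrac\gamma2\|v-u\|^2\in[0,2\gamma].\tag{3.2}$$

### 3.1 An Exponential Error Bound

**Theorem 3.1 (Exponential error bound).** *There is a learning rule, depending only on $\Phi$ and $K$, with the following property. For every $\Delta>0$ and every $(Q_+,Q_-)\in\mathcal P_\Delta$, if $m_{\min}\ge C\gamma^{-2}$ then*
$$\mathbb E\,\mathcal R(h)\le\frac{1-\gamma}{2}+C\gamma\,e^{-c\gamma^2m_{\min}}.$$

The rule repeats one refinement step, which we describe first. Fix a unit vector $v$ and use the notation of Lemma 2.2. Let $\zeta(x)=P(x-o)/r(x)$, with $\zeta=0$ where $r=0$. For $t\ge0$ define
$$V(t)=\int\zeta\,\mathbf 1\{r>t\}\,dQ,\qquad W(t)=\int_0^tV(s)\,ds=\int\min(r,t)\,\zeta\,dQ.$$
For $t\ge1$ we have $V(t)=0$ and $W(t)=\theta_\perp:=P\theta$. So $W(t)$ is a truncated form of the component of $\theta$ that $v$ misses. Write $\|V\|_\infty=\sup_t\|V(t)\|$.

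The step takes a number $\tau>0$ and two empirical versions $\tilde V,\hat V$ of $V$, with integrals $\tilde W,\hat W$. Put $\lambda=1/81$ and $\eta=\lambda/9$, and define
$$t_*=\max\{t\ge0:\|\tilde W(t)\|\ge\lambda\tau t\},\qquad v'=\frac{\tau v+\tilde W(t_*)}{\|\tau v+\tilde W(t_*)\|}.\tag{3.3}$$
The maximum exists because $\tilde W$ is continuous and bounded and $t=0$ qualifies. By continuity,
$$\|\tilde W(t_*)\|=\lambda\tau t_*,\qquad\|\tilde W(t)\|\le\lambda\tau t\quad\text{for }t\ge t_*.\tag{3.4}$$

The part of $W$ beyond $t_*$ is used to correct the score. Set
$$\psi(x)=\int_{t_*}^\infty\mathbf 1\{r(x)>t\}\,\big\langle\zeta(x),\hat W(t)-\hat W(t_*)\big\rangle\,dt,\qquad g=f_v+\frac9\tau\,\psi\,\mathbf 1_{\mathcal G},\tag{3.5}$$
where $\mathcal G$ is the event $\{\|\hat V-\tilde V\|_\infty\le2\eta\tau\}$.

**Lemma 3.1 (One refinement step).** *Fix $v$, $\tau$ and $\tilde V$. Let $\hat V$ be computed from $n$ fresh pairs, where $n\tau^2\ge1$.*

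(a) *The function $g$ is a score.*

(b) *$\mathbb E\operatorname{def}(g)\le2\gamma+C/\sqrt n$.*

(c) *Suppose that $|\gamma-\tau|\le\tau/8$, $\|v-u\|\le1/4$ and $\|\tilde V-V\|_\infty\le\eta\tau$. Then $\|v'-u\|\le1/4$, and*
$$\operatorname{def}(f_{v'})+\tfrac13\,\mathbb E\operatorname{def}(g)\le\tfrac23\operatorname{def}(f_v)+C\tau e^{-cn\tau^2}.\tag{3.6}$$

*Proof. Step 1 (the correction fits in the slack).* On $\mathcal G$, for $t\ge t_*$, (3.4) gives
$$\|\hat W(t)-\hat W(t_*)\|\le\lambda\tau(t+t_*)+2\eta\tau(t-t_*)\le2\lambda\tau t.$$
Hence $|\psi|\le\lambda\tau r^2$. By Lemma 2.2, $\frac9\tau|\psi|\le r^2/9\le\min(f_v,1-f_v)$. This proves (a).

*Step 2 (the correction gains a square).* Put
$$z=\theta_\perp-W(t_*),\qquad\hat H=\|\hat V-V\|_\infty,\qquad\tilde H=\|\tilde V-V\|_\infty.$$
By Fubini's theorem and the identity $W'=V$ almost everywhere,
$$\int\psi\,dQ=\int_{t_*}^\infty\langle V(t),\hat W(t)-\hat W(t_*)\rangle\,dt=\tfrac12\|z\|^2+Z,\tag{3.7}$$
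where
$$Z=\int_{t_*}^\infty\langle\theta_\perp-W(s),\hat V(s)-V(s)\rangle\,ds.$$
Since $\hat V$ is unbiased, $\mathbb EZ=0$.

The vector $\theta_\perp-W(s)$ vanishes for $s\ge1$. For $t_*\le s\le1$ it equals $W(1)-W(s)$, whose norm is at most $2\lambda\tau+\tilde H$ by (3.4). Therefore
$$\|z\|\le2\lambda\tau+\tilde H,\qquad|Z|\le(2\lambda\tau+\tilde H)\hat H.\tag{3.8}$$
On $\mathcal G$ we have $\tilde H\le\hat H+2\eta\tau$, so $|Z|\le(\tau+\hat H)\hat H$. Lemma A.1 gives $\mathbb E\hat H^2\le C/n$. Together with (3.2) and $n\tau^2\ge1$, this proves (b).

Assume from now on the hypotheses of (c). Then (3.8) gives $\|z\|\le\tau/27$ and $|Z|\le\tau\hat H$. Also $\mathcal G^c\subseteq\{\hat H>\eta\tau\}$. By Lemma A.1 and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_{\mathcal G^c}(\tfrac12\|z\|^2+|Z|)\big]\le C\tau^2e^{-cn\tau^2}.$$
Using (3.7) and $\mathbb EZ=0$, we obtain
$$\mathbb E\operatorname{def}(g)\le\operatorname{def}(f_v)-\frac{9\|z\|^2}{2\tau}+C\tau e^{-cn\tau^2}.\tag{3.9}$$

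*Step 3 (the update loses the same square).* Let $\tilde w=\tilde W(t_*)$. By (3.4),
$$\|\tilde w-W(t_*)\|\le\eta\tau t_*=\tfrac19\|\tilde w\|.$$
Thus $\|\tilde w-\theta_\perp\|\le\|z\|+\frac19(\|\theta_\perp\|+\|\tilde w-\theta_\perp\|)$, that is,
$$\|\tilde w-\theta_\perp\|\le\tfrac98\|z\|+\tfrac18\|\theta_\perp\|.$$

Put $\alpha=\|v-u\|\le1/4$. Then $\|\theta_\perp\|\le\gamma\alpha$, and $v+\theta_\perp/\gamma-u=(1-\langle u,v\rangle)v$ has norm $\alpha^2/2$. Since $\tilde w\perp v$, the vector $v'$ is the projection of $v+\tilde w/\tau$ on the unit ball. This projection is a contraction, so
$$\|v'-u\|\le\frac{\alpha^2}2+\|\theta_\perp\|\Big|\frac1\tau-\frac1\gamma\Big|+\frac{\|\tilde w-\theta_\perp\|}{\tau}\le\Big(\frac18+\frac18+\frac9{64}\Big)\alpha+\frac{9\|z\|}{8\tau}.$$
The right side is at most $\frac{25}{256}+\frac1{24}<\frac14$. Squaring, and using (3.2) and $\gamma\le\frac98\tau$,
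$$\operatorname{def}(f_{v'})\le2\big(\tfrac{25}{64}\big)^2\operatorname{def}(f_v)+\big(\tfrac98\big)^3\frac{\|z\|^2}\tau\le\tfrac13\operatorname{def}(f_v)+\frac{3\|z\|^2}{2\tau}.$$
Adding one third of (3.9) cancels $\|z\|^2$ and gives (3.6). ∎

*Proof of Theorem 3.1. Step 1 (the rule).* Form four disjoint blocks I–IV of $n=\lfloor m_{\min}/4\rfloor$ pairs. The hypothesis lets us assume $n\gamma^2\ge2$.

Let $\hat\theta$ be the empirical version of $\theta$ from block I, and put $\tau=\|\hat\theta\|\le1$. If $n\tau^2<1$, output the constant score $\frac12$. Otherwise start from $v_0=\hat\theta/\tau$.

Let $B$ be a large universal constant. Cut block II into $J=\lfloor n/\lceil B/\tau^2\rceil\rfloor$ batches of $\lceil B/\tau^2\rceil$ pairs, so that
$$\frac{n\tau^2}{B+1}-1\le J\le\frac{n\tau^2}B.\tag{3.10}$$
Process the batches in order. For the current direction $v$, compute $\tilde V$ from the current batch and another empirical version $V^\circ$ from block III.

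- If $\|\tilde V-V^\circ\|_\infty>\frac23\eta\tau$, discard the batch.
- Otherwise *accept* it. Record the score $g$ of (3.5), with $\hat V$ computed from block IV, and replace $v$ by the direction $v'$ of (3.3).

Suppose $T$ batches are accepted, giving directions $v_1,\dots,v_T$ and scores $g_1,\dots,g_T$. Output
$$f=\frac1S\Big(f_{v_T}+\frac13\sum_{i=1}^T\big(\tfrac23\big)^{T-i}g_i\Big),\qquad S=1+\frac13\sum_{i=1}^T\big(\tfrac23\big)^{T-i}.$$
This is a score by Lemma 3.1(a). The directions and the acceptance decisions do not depend on block IV.

*Step 2 (many accurate batches are accepted).* By Lemma A.1, $\|\hat\theta-\theta\|\le\gamma/9$ except with probability $Ce^{-cn\gamma^2}$. Condition on such an outcome of block I. Then $|\gamma-\tau|\le\tau/8$, $n\tau^2\ge1$ and $\|v_0-u\|\le2/9$.

Given block II, every direction the rule can visit arises by applying (3.3) along a subsequence of the batches. These are at most $2^J$ directions, and the list does not depend on block III. By Lemma A.1 and a union bound, $\|V^\circ-V\|_\infty\le\eta\tau/3$ for all of them, except with probability $2^JCe^{-cn\tau^2}$. For large $B$, (3.10) bounds this by $Ce^{-cn\gamma^2}$.

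Call a batch *accurate* if $\|\tilde V-V\|_\infty\le\eta\tau/3$ for the direction current when it is processed. Given block III and the earlier batches, that direction is fixed. For large $B$, Lemma A.1 makes the batch inaccurate with conditional probability at most $1/16$. So more than $J/2$ batches are inaccurate with probability at most
$$2^J16^{-J/2}=2^{-J}\le Ce^{-cn\gamma^2}.$$

Let $\mathcal E$ be the event that none of these three failures occurs. It depends only on blocks I–III, and $\mathbb P(\mathcal E^c)\le Ce^{-cn\gamma^2}$. On $\mathcal E$ every accurate batch is accepted, so $T\ge J/2$. Moreover, every accepted batch satisfies $\|\tilde V-V\|_\infty\le\eta\tau$.

*Step 3 (telescoping).* Let $\mathbb E'$ denote expectation over block IV. On $\mathcal E$, Lemma 3.1(c) applies to every accepted batch by induction:
$$\operatorname{def}(f_{v_i})+\tfrac13\,\mathbb E'\operatorname{def}(g_i)\le\tfrac23\operatorname{def}(f_{v_{i-1}})+C\gamma e^{-cn\gamma^2}.$$
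Multiply by $(2/3)^{T-i}$ and sum over $i$. The intermediate directions cancel, leaving
$$S\,\mathbb E'\operatorname{def}(f)\le\big(\tfrac23\big)^T\operatorname{def}(f_{v_0})+C\gamma e^{-cn\gamma^2}\le C\gamma e^{-cn\gamma^2}.$$
Since $S\ge1$, the last bound also holds for $\mathbb E'\operatorname{def}(f)$.

On $\mathcal E^c$, Lemma 3.1(b) and (3.2) give $\mathbb E'\operatorname{def}(f)\le2\gamma+C/\sqrt n\le C\gamma$. This includes the constant score, whose deficit is $\gamma$. Hence $\mathbb E\operatorname{def}(f)\le C\gamma e^{-cn\gamma^2}$, and (3.1) finishes the proof. ∎

**Remark 3.1 (A bound in terms of $R$).** The proof works for any compact set containing the features. Take the nonnegative part of the ball of radius $R$. Its diameter is at most $\sqrt2R$, and the points $a,b$ of Lemma 2.2 are explicit. For $m_{\min}\ge CR^2/\Delta^2$ we obtain
$$\mathbb E\,\mathcal R(h)\le\frac12-\frac{\Delta}{2\sqrt2R}+\frac{C\Delta}{R}\,e^{-c\,m_{\min}\Delta^2/R^2}.$$

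The margin bound can be better on favorable data, and it need not be given up.

**Corollary 3.1 (Keeping the margin bound).** *Split the sample into three parts of $n=\lfloor m_{\min}/3\rfloor$ pairs. Train any classifier $h'$ on the first, for instance the SVM of (1.1). Train the classifier $h$ of Theorem 3.1 on the second. For each $\delta\in(0,1)$ one can select $h''\in\{h,h'\}$ so that $\mathbb E\,\mathcal R(h'')\le\mathbb E\,\mathcal R(h)+\delta$ and, with probability at least $1-\delta$,*
$$\mathcal R(h'')\le\mathcal R(h')+2\sqrt{\log(2/\delta)/n}.$$

*Proof.* Put $t=\sqrt{\log(2/\delta)/n}$. Select $h'$ exactly when its error on the third part is lower than that of $h$ by more than $t$. The difference of the errors is an average of $2n$ independent variables in $[-1,1]$. By Hoeffding's inequality it is within $t$ of its mean with probability at least $1-\delta$. On that event, $\mathcal R(h'')\le\min\{\mathcal R(h),\mathcal R(h')+2t\}$. ∎

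Below the threshold $\gamma^{-2}$ a different rule is needed.

**Proposition 3.1 (Small samples).** *Let $1\le n\le m_{\min}$ with $n\gamma^2\le1$. There is a rule using $n$ pairs such that $\mathbb E\,\mathcal R(h)\le\frac12-\frac18\gamma^2\sqrt n$ on $\mathcal P_\Delta$.*

*Proof.* Let $Z_1,\dots,Z_n$ be the feature differences within the pairs, so $\|Z_j\|\le1$ and $\mathbb EZ_j=\theta$. On $\mathbb R\oplus\mathbb R^\ell$ define the skew-symmetric operator $\mathsf S_z(s,x)=(-\langle z,x\rangle,sz)$, which has norm $\|z\|$. The product
$$\mathsf M=\prod_{j=1}^n\big(I+n^{-1/2}\mathsf S_{Z_j}\big)$$
has norm at most $(1+1/n)^{n/2}\le\sqrt e$. Let $v$ be the $\mathbb R^\ell$-component of $e^{-1/2}\mathsf M(1,0)$. Since $\|v\|\le1$, adding a suitable constant to $\langle v,\cdot\rangle$ gives a score $f$.

By independence, $\mathbb E\mathsf M=(I+n^{-1/2}\mathsf S_\theta)^n$. On the plane spanned by $(1,0)$ and $(0,u)$, this acts as multiplication by $(1+i\gamma/\sqrt n)^n$. That number has modulus at least $1$ and argument in $[\frac\pi4\gamma\sqrt n,\,1]$. Since $\sin x\ge2x/\pi$ on this range,
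$$\mathbb E\int f\,dQ=\mathbb E\langle\theta,v\rangle\ge\frac{\gamma^2\sqrt n}{2\sqrt e}\ge\frac{\gamma^2\sqrt n}4.$$
Now apply (3.1). ∎

### 3.2 A Matching Lower Bound and the Minimax Risk

**Theorem 3.2 (Lower bound at every sample size).** *Let $0<\gamma<1$ and*
$$\rho=\max\big\{(1-\gamma^2)^m,\ (1-4\gamma^2)_+^{m_{\min}}\big\}.$$
*Every learning rule acting on diagrams satisfies*
$$\sup_{\mathcal P_\Delta}\mathbb E\,\mathcal R(h)\ge\frac12-\frac\gamma2\sqrt{1-\rho}\ge\frac{1-\gamma}2+\frac{\gamma\rho}4.$$
*If $\mathcal A$ has no isolated points, the supremum may be restricted to pairs with Bayes risk zero.*

*Proof. Step 1 (two diagrams).* Choose $A_1,A_2\in\mathcal A$ with $D':=\|\Phi(A_1)-\Phi(A_2)\|>\Delta$, and put $\gamma'=\Delta/D'$. Take $t_+,t_-\in[0,\frac12)$ with $t_++t_-=\gamma'$. For $\sigma=\pm1$, let $Q_y^\sigma$ give mass $\frac12+\sigma yt_y$ to $A_1$ and the rest to $A_2$. Both pairs lie in $\mathcal P_\Delta$.

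Let $\chi\in[-1,1]$ be the classifier's probability of predicting $+$ at $A_1$, minus that at $A_2$. Its risk is $\frac12(1-\sigma\gamma'\chi)$. For uniform $\sigma$, the quantity $\mathbb E[\sigma\chi]$ is at most the total variation distance between the two sample laws. Their squared Hellinger affinity is $\prod_y(1-4t_y^2)^{m_y}$. By Lemma A.2(a), the average risk is at least
$$\frac12-\frac{\gamma'}2\Big(1-\prod_y(1-4t_y^2)^{m_y}\Big)^{1/2}.\tag{3.11}$$
One choice is $t_+=t_-=\gamma'/2$. When $\gamma'<\frac12$, another is $t_y=\gamma'$ for the smaller class and $t_y=0$ for the other. Letting $D'\to D$ proves the first claim.

*Step 2 (removing the label noise).* Fix a small $\kappa>0$ and a large integer $M$. Choose disjoint sets $U_1,U_2\subset\mathcal A$ of $2M$ diagrams each, with the features of $U_i$ within $\kappa$ of $\Phi(A_i)$. Split each $U_i$ uniformly at random into halves $U_i^+$ and $U_i^-$.

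In $Q_y^\sigma$, replace the atom at $A_i$ by the uniform law on $U_i^y$, and replace $t_y$ by $\beta t_y$. The mean separation is continuous in $\beta$ and within $2\kappa$ of $\beta\Delta$. It therefore equals $\Delta$ for some $\beta$ with $|\beta-1|\le2\kappa/\Delta$. The resulting pair lies in $\mathcal P_\Delta$. Its two supports are disjoint, so its Bayes risk is zero.

Consider the joint law of the training sample and one labelled test diagram, averaged over $\sigma$ and the splits. Compare it with the model in which $\beta=1$ and each $U_i^y$ is replaced by $U_i$. Resetting $\beta$ costs at most $2(m+1)\kappa/\Delta$ in total variation.

Now condition on the labels, on the indices $i$, and on no diagram being repeated. In both models the diagrams are then a uniformly chosen tuple of distinct elements of the sets $U_i$. In both, a repetition has conditional probability at most $(m+1)^2/M$ given the labels and indices. So the total variation distance between the models tends to $0$ as $\kappa\to0$ and $M\to\infty$.

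In the second model, the position of a diagram inside $U_i$ is independent noise. Thus (3.11) applies to it, and the second claim follows. ∎

**Corollary 3.2 (Minimax risk).** *Let $\gamma\le0.49$ and $s=\gamma^2m_{\min}$. For all $m_+,m_-\ge1$,*
$$\frac\gamma2\,e^{-C(\sqrt s+s)}\le\inf_h\sup_{\mathcal P_\Delta}\mathbb E\,\mathcal R(h)-\frac{1-\gamma}2\le\frac\gamma2\,e^{-c(\sqrt s+s)}.$$
*If $\mathcal A$ has no isolated points, the same bounds hold with $\mathcal R(h)$ replaced by its excess over the Bayes risk.*

*Proof.* In Theorem 3.2 we have $\rho\ge1-4s$ and $\rho\ge e^{-Cs}$. Therefore
$$1-\sqrt{1-\rho}\ge\max\{1-2\sqrt s,\ \tfrac12e^{-Cs}\}.$$
The first term gives the lower bound for $s\le1/16$, and the second gives it for $s>1/16$.

For $s$ above a large constant, the upper bound is Theorem 3.1. For the remaining $s$, apply Proposition 3.1 with $n=\min\{m_{\min},\lfloor\gamma^{-2}\rfloor\}$. The remainder is then at most $\frac\gamma2\big(1-\frac14\sqrt{\min(s,1/2)}\big)$, which suffices.

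The excess risk never exceeds the risk, and equals it when the Bayes risk is zero. ∎

**Remark 3.2 (The critical sample size).** For $\varepsilon\le\gamma/4$, the number of diagrams per class needed to come within $\varepsilon$ of the limiting risk is
$$\Theta\Big(\frac{D^2}{\Delta^2}\log\frac{\Delta}{D\varepsilon}\Big).$$
In the setting of Lemma 2.1(b), $D$ is comparable to $R$. This answers the question in Remark 3.5 of Majhi et al.: the threshold is $R^2/\Delta^2$. A sample of size $R/\Delta$ secures only a fraction $\Theta(\sqrt{\Delta/R})$ of the limiting advantage over guessing.

The hard laws have deterministic labels and so satisfy every Mammen–Tsybakov noise condition. Such a condition alone cannot lower the threshold. These laws also show that the minimax excess over the Bayes risk does not tend to zero, so the margin loss cannot be dropped from (1.1).

The last result of this section shows that Theorem 3.1 needs both the correction (3.5) and the expectation. Its hypothesis holds for $\mathcal A=\{\|\Phi\|\le R_0\}$ in Lemma 2.1(c), as soon as there are three landmarks.

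**Proposition 3.2 (Direction estimates stop at $1/m$).** *Suppose three admissible diagrams have features at mutual distance $D$. Let $\gamma\le1/3$ and $m_+=m_-=n\ge\gamma^{-2}$. For every rule returning a score $f$, some pair in $\mathcal P_\Delta$ satisfies*
$$\mathbb P\big(\operatorname{def}(f)\ge c/(\gamma n)\big)\ge\tfrac14.$$
*If the rule always returns a score of the form $f_v$, then $\mathbb E\operatorname{def}(f)\ge c/(\gamma n)$ for that pair.*

*Proof.* Let $\delta_1,\delta_2,\delta_3$ be the point masses at the three diagrams. Put $t=1/(7\sqrt n)$ and $\gamma'=(\gamma^2-\frac34t^2)^{1/2}$. For $\sigma=\pm1$, define
$$Q_\pm^\sigma=\tfrac13(\delta_1+\delta_2+\delta_3)\pm\tfrac12\Big[\gamma'(\delta_1-\delta_2)+\sigma t\big(\delta_3-\tfrac12\delta_1-\tfrac12\delta_2\big)\Big].$$
Both pairs lie in $\mathcal P_\Delta$, and all masses exceed $1/8$. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, the two sample laws have divergence at most $24nt^2<\frac12$. By Pinsker's inequality they are within $\frac12$ in total variation.

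For any score, the two deficits sum to at least $2(\gamma-\gamma')$. One of them is therefore at least $\gamma-\gamma'\ge3t^2/(8\gamma)$. The two corresponding events cover the sample space, so their probabilities under the respective laws sum to at least $\frac12$. This proves the first claim. The second follows because $\operatorname{def}(f_v)\ge0$. ∎

## 4 Many Classes

Now let $Q_1,\dots,Q_k$ be laws on $\mathcal A$ whose feature means $\mu_y$ are pairwise at least $\Delta$ apart. Put $\mathcal R(h)=\frac1k\sum_yQ_y(h\ne y)$. Guessing has accuracy $1/k$, and mean separation improves on it by a power of $k$.

**Theorem 4.1 (Accuracy with $k$ classes).** *Let $k\ge2$.*

(a) *If $m_{\min}\ge CR^2/\Delta^2$, a rule that knows $R$ and $\Delta$ achieves*
$$1-\mathbb E\,\mathcal R(h)\ge k^{-1+c\Delta^2/R^2}.$$

(b) *Take a single-scale embedding with sufficiently many landmarks, $\mathcal A=\{\|\Phi\|\le R_0\}$ and $\Delta\le R=R_0$. There are laws as above for which every classifier satisfies*
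$$1-\mathcal R(h)\le5k^{-1+4\Delta^2/R^2}.$$

*Proof.* (a) Let $G$ be a standard Gaussian vector in $\mathbb R^\ell$. Let $\Pi$ be the set of measurable maps $\pi$ from $\mathbb R^\ell$ to probability vectors on $[k]$ with $\mathbb E\pi_y(G)=1/k$ for all $y$. Define
$$\Omega(\mu,\pi)=\sum_y\mathbb E\big[\pi_y(G)\langle G,\mu_y\rangle\big].$$

Let $\Gamma_1,\dots,\Gamma_k$ be independent standard Gaussians. For any $b\in\mathbb R^k$, Lemma A.2(b) gives
$$\mathbb E\max_y\big(\langle G,\mu_y\rangle+b_y\big)\ge\mathbb E\max_y\big(\tfrac\Delta{\sqrt2}\Gamma_y+b_y\big)\ge\tfrac\Delta{\sqrt2}\,\mathbb E\max_y\Gamma_y+\frac1k\sum_yb_y.$$
The last step evaluates the maximum at the index of the largest $\Gamma_y$, which is uniform. By Lemma A.2(c), $\max_\Pi\Omega(\mu,\cdot)\ge c_1\Delta\sqrt{\log k}$ for a universal $c_1>0$.

For $\pi\in\Pi$, put $a_y=k\,\mathbb E[\pi_y(G)G]$. Jensen's inequality gives
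$$e^{\|a_y\|^2}\le k\,\mathbb E\big[\pi_y(G)e^{\langle G,a_y\rangle}\big]\le ke^{\|a_y\|^2/2},$$
so $\|a_y\|\le\sqrt{2\log k}$. The empirical means $\hat\mu_y$ therefore satisfy
$$\mathbb E\sup_{\pi\in\Pi}|\Omega(\hat\mu,\pi)-\Omega(\mu,\pi)|\le\frac{\sqrt{2\log k}}k\sum_y\mathbb E\|\hat\mu_y-\mu_y\|\le R\sqrt{\frac{2\log k}{m_{\min}}}.$$
Let $\hat\pi$ maximize $\Omega(\hat\mu,\cdot)$. For large $C$ we get $\mathbb E\,\Omega(\mu,\hat\pi)\ge\omega:=\frac12c_1\Delta\sqrt{\log k}$.

Put $\beta=\omega/R^2$, and predict $y$ with probability $\hat\pi_y(G+\beta\Phi(A))$. Let $X_y$ be an independent feature from class $y$. A Gaussian change of measure, followed by Jensen's inequality, gives
$$k\big(1-\mathbb E\,\mathcal R(h)\big)=\sum_y\mathbb E\Big[\hat\pi_y(G)\,e^{\beta\langle G,X_y\rangle-\beta^2\|X_y\|^2/2}\Big]\ge e^{\beta\omega-\beta^2R^2/2}=k^{c_1^2\Delta^2/(8R^2)}.$$

(b) Put $s=\lfloor R^2/\Delta^2\rfloor$ and $q=\lceil4k^{2/s}\rceil$. A Hamming ball of radius $s/2$ in $[q]^s$ contains at most $2^sq^{s/2}$ words. Greedy selection thus yields at least $(q/4)^{s/2}\ge k$ words at mutual distance at least $s/2$. Assign one word $x^y$ to each class.

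Index $qs$ of the diagrams in Lemma 2.1(c) by $[s]\times[q]$. Let $Q_y$ be uniform on those indexed by $(i,x_i^y)$, $i\in[s]$. Orthogonality gives $\|\mu_y-\mu_{y'}\|^2\ge R^2/s\ge\Delta^2$ for $y\ne y'$.

Each of the $qs$ diagrams contributes at most $1/(ks)$ to the accuracy. The accuracy is therefore at most $q/k\le5k^{-1+2/s}$, and $s\ge R^2/(2\Delta^2)$. ∎

**Limitations.**

- The leading term in Corollary 3.2 is exact, but the exponent is determined only up to universal constants. The constants in Theorem 3.1 are too poor for benchmark sample sizes.
- The exponential rate concerns expected risk. By Proposition 3.2, it has no general high-probability analogue.
- The upper bounds are proved for new classifiers. They do not sharpen (1.1) for the SVM itself.
- For $k>2$ we obtain only the order of the gain in the exponent of $k$.

**Future work.** We do not know whether the two-diagram problem of Theorem 3.2 is exactly least favorable when $m_+=m_-$. If it is, the minimax risk is that of a majority vote on a biased coin. The exact limiting risk for $k>2$, and the speed of convergence to it, also remain open.

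## Appendix A: Auxiliary Results

**Lemma A.1 (Uniform deviation over thresholds).** *Let $\zeta:K\to\mathbb R^\ell$ and $r:K\to[0,\infty)$ be measurable, with $\|\zeta\|\le1$. Let $V(t)=\int\zeta\,\mathbf 1\{r>t\}\,dQ$, and let $\hat V$ be its empirical version from $n$ pairs. Then $H=\|\hat V-V\|_\infty$ satisfies*
$$\mathbb P(H>x)\le Ce^{-nx^2/16}\quad(x>0),\qquad\mathbb EH^2\le C/n.$$
*If $D=1$, the same bounds hold for $\|\hat\theta-\theta\|$.*

*Proof.* Treat each class separately. With independent signs $\epsilon_i$, symmetrization bounds its expected deviation by
$$\frac2n\,\mathbb E\sup_t\Big\|\sum_i\epsilon_i\zeta(X_i)\mathbf 1\{r(X_i)>t\}\Big\|.$$
Order the observations by decreasing $r$. The sums are then partial sums of a martingale with second moment at most $n$. Doob's inequality bounds the display by $4/\sqrt n$, so $\mathbb EH\le8/\sqrt n$.

Changing one of the $2n$ observations changes $H$ by at most $2/n$. McDiarmid's inequality gives $\mathbb P(H>\mathbb EH+x)\le e^{-nx^2/4}$. This proves the tail bound for $x\ge16/\sqrt n$, and $C=e^{16}$ covers smaller $x$. Integrating the tail gives the moment bound.

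For the last claim, take $r\equiv1$ and $\zeta(x)=x-x_0$ with $x_0\in K$. ∎

**Lemma A.2 (Classical facts).**

(a) (Le Cam; Tsybakov, 2009, Lemma 2.3.) *Probability measures satisfy $\mathrm{TV}(P,P')^2\le1-\big(\int\sqrt{dP\,dP'}\big)^2$.*

(b) (Sudakov–Fernique; Adler and Taylor, 2007, Theorem 2.2.3.) *Let $X,Y$ be Gaussian vectors with equal means and $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$. Then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.*

(c) (Kantorovich duality; Villani, 2009, Theorem 5.10.) *In the notation of Section 4,*
$$\max_{\pi\in\Pi}\Omega(\mu,\pi)=\inf_{b\in\mathbb R^k}\Big\{\mathbb E\max_y\big(\langle G,\mu_y\rangle+b_y\big)-\frac1k\sum_yb_y\Big\}.$$
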